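\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\MO}{\mathscr{M}_\lambda}
\newcommand{\U}{\mathbf{U}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bpara}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{Off-the-Grid Sparse Recovery with Unlimited Sensing at Any Amplitude:
Sharp Thresholds for Spline Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the recovery of $K$ spikes that are filtered by a compactly supported spline of degree $L$ and knot spacing $\gamma$, folded by a modulo non-linearity, and sampled with period $T$. The available guarantee, due to Guo and Bhandari, needs a sampling rate that grows like the $L$-th root of the dynamic range. We remove this dependence. If $2K\leqslant L$, one modulo channel determines every $K$-sparse signal, at any amplitude and any separation, as soon as $\gamma/T\geqslant 6K$ is transcendental. The threshold is sharp. For $2K=L+1$ the $L$-th root law is necessary for B-spline kernels, and for $2K\geqslant L+2$ no sampling rate works for all signals, which corrects the earlier statement. Beyond the threshold, almost every separated signal is still determined at an amplitude-free rate. Under bounded noise, the $L$-th root law corresponds to a dynamic range of order $(\gamma/T)^L$. Whenever $2K<L$, and for almost every fractional part of $\gamma/T$, we raise the exponent above both $L$ and $L(L+1)/(4K)$. This holds at the optimal noise tolerance, which includes two-bit quantization. For delays confined to an interval shorter than $\gamma$, our exponent is within $2K-1$ of the best possible for B-splines.
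\end{abstract}

\begin{IEEEkeywords}
Diophantine approximation, off-the-grid, sparse recovery, splines, super-resolution and unlimited sensing.
\end{IEEEkeywords}

\section{Introduction}

Suppose that a time-of-flight sensor looks at a faint object just behind a bright one. The two echoes overlap in time, and the receiver does not know in advance how strong the brighter one will be. How fast must it sample? The usual model is a train of spikes seen through a known kernel,
\begin{equation}\label{eq:model}
s=\sum_{k=0}^{K-1}\Gamma_k\,\delta(\cdot-\tau_k),\qquad
g(t)=(s*\psi)(t)=\sum_{k=0}^{K-1}\Gamma_k\,\psi(t-\tau_k),\qquad \Gamma_k,\tau_k\in\R .
\end{equation}
The Unlimited Sensing Framework (USF) \cite{BKR} prevents saturation by recording
\begin{equation}\label{eq:y}
y[n]=\MO(g(nT)),\qquad n=0,\dots,N-1,
\end{equation}
where $\MO(x)$ is the representative of $x$ modulo $2\lambda$ in $[-\lambda,\lambda)$.

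Guo and Bhandari \cite{GB} model physical pulses by compactly supported splines of degree $L$ with knot spacing $\gamma$. Write
\[
\rho=\gamma/T\qquad\text{and}\qquad A=\|s\|_{\mathsf{TV}}\|\psi\|_\infty/\lambda
\]
for the oversampling ratio and the dynamic range. Their main result \cite[Theorem~2]{GB} asserts exact recovery when $N\geqslant L+2K$ and $\rho\geqslant C_{L,h}A^{1/h}$ for some $h\leqslant L$. For large $A$, the weakest of these conditions is
\begin{equation}\label{eq:old}
A\leqslant C_L\,\rho^{L}.
\end{equation}

\subsection{What Is Left Open?}
Under \eqref{eq:old}, a fixed sampling rate supports only a finite dynamic range, and it is not clear whether this limit belongs to the problem or to the method. In addition, the proof in \cite{GB} replaces the kernel by a truncated Fourier series. This is an approximation, and we will see that exact recovery in fact requires a relation between $K$ and $L$. Finally, a rigorous treatment of quantization is posed as an open problem in \cite{GB}.

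\subsection{Challenges and Related Work}
Unfolding a spline by finite differences, which leads to \eqref{eq:old}, goes back to \cite{BK20}. Spike recovery from folded samples with trigonometric kernels is treated in \cite{BKR18,B22,ME}. Uniqueness with no amplitude bound is known for bandlimited functions \cite{BK19,RO}, for trigonometric polynomials up to a constant \cite{ZZQ}, and for sparse vectors with suitable measurement matrices \cite{PSM}. Other approaches change the front end, by adding a second channel \cite{GB23} or by making the signal bandlimited before it is folded \cite{KE}. Stability has been studied for random measurements \cite{AFRT} and for bandlimited functions \cite{RS}; the latter work expresses it as a distance to the integer lattice, a viewpoint that we share. None of these results improves \eqref{eq:old} for the model \eqref{eq:model}--\eqref{eq:y} with a spline kernel.

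Without folding, Dragotti, Vetterli and Blu \cite{DVB} recover $K\leqslant(L+1)/2$ spikes by matching the sampling grid to the knots and computing moments. With folding, matched grids fail at large amplitudes, as the samples of a pulse can all be multiples of $2\lambda$. We therefore compute moments on \emph{unmatched} grids. Every spike leaves a copy of itself at each knot of the kernel, and successive copies slide against the sampling grid like the marks of a vernier. The difficulty is that knots from different spikes can come arbitrarily close, even if the spikes themselves are far apart.

\subsection{Contributions}
\begin{itemize}
\item \textbf{Theory.} Theorem~\ref{thm:exact} replaces \eqref{eq:old} by a condition that does not involve $A$ when $2K\leqslant L$, and shows that this range of $K$ is maximal. Theorem~\ref{thm:generic} covers almost all separated signals for arbitrary $K$.
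\item \textbf{Algorithm.} In exact arithmetic, recovery reduces to integer relations followed by Prony's method.
\item \textbf{Robustness.} Theorem~\ref{thm:robust} improves the exponent in \eqref{eq:old} for all $2K<L$, under any noise bound below $\lambda/2$. For fixed $K$ the new exponent is quadratic in $L$. Theorem~\ref{thm:converse} shows that this order of growth is optimal.
\end{itemize}

\bpara{Notation.} We write $x_+=\max(x,0)$ and $\|s\|_{\mathsf{TV}}=\sum_k|\Gamma_k|$. Throughout, $S=2K$. Vectors are indexed from $0$. For $\alpha\in\R$, the lower triangular matrix $\U_\alpha$, whose size is clear from the context, is given by
\[
(\U_\alpha\X)_e=\sum_{i=0}^{e}\binom ei(-\alpha)^{e-i}X_i .
\]

\section{Exact Spike Recovery at Any Amplitude}

\subsection{Problem Formulation}
Let $L\geqslant1$, and let $\mathsf V_\gamma^L$ be the shift-invariant space generated by the B-spline of degree $L$ and knot spacing $\gamma$. A nonzero, compactly supported $\psi\in\mathsf V_\gamma^L$ can be written as
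\[
\psi(t)=\psi_0\Big(\frac{t-t_0}{\gamma}\Big),\qquad \psi_0(x)=\sum_{j=0}^Jd_j(x-j)_+^L,\qquad d_0d_J\neq0 .
\]
We put $d_j=0$ for all other $j$. Let $n_0$ be the least integer $p\geqslant 0$ with $\sum_jd_jj^p\neq0$. Compact support gives $n_0\geqslant L+1$. The scale of $\psi$ is immaterial, so for the \emph{B-spline kernel} we take $d_j=(-1)^j\binom{L+1}{j}$.

A signal is \emph{$K$-sparse} if it has at most $K$ spikes. As in \cite{GB}, all pulses lie in the observation window $[0,NT]$. Hence $y[n]$ is known for every $n\in\Z$, being zero outside the window. In the negative results we assume that the window lets the delays range over an interval of length $2T$.

Given $K$-sparse signals $s,s'$ with filtered versions $g,g'$, we work with the normalized difference
\begin{equation}\label{eq:f}
f(t)=\frac{(g-g')(tT)}{2\lambda}=\sum_kc_k\Psi(t-x_k),\qquad \Psi(t)=\sum_jd_j(t-j\rho)_+^L .
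\end{equation}
Here $s-s'$ has mass $2\lambda\rho^Lc_k$ at $Tx_k-t_0$, and there are at most $S$ distinct points $x_k$. The folded samples agree if and only if $f(\Z)\subset\Z$.

\subsection{Tools from Algebra and Spline Theory}
A \emph{derivation} of $\R$ is an additive map $\partial:\R\to\R$ with $\partial(xy)=x\,\partial y+y\,\partial x$. Its kernel is a field containing $\Q$. If $z_1,\dots,z_m$ are algebraically independent over a subfield of $\R$, then there are derivations $\partial/\partial z_i$ that vanish on the subfield and send $z_j$ to $\delta_{ij}$ \cite[Ch.~VIII, \S5]{Lang}. A derivation annihilates integers, so it turns the condition $f(\Z)\subset\Z$ into the vanishing of another spline on $\Z$. Such splines are controlled by the following form of the classical zero count (cf.\ \cite[Ch.~4]{Schu}).

\begin{lemma}\label{lem:zeros}
Let $F$ be continuous and compactly supported, with $F^{(L+1)}=\sum_x(\mu_x\delta_x+\mu_x'\delta_x')$ a finite sum. Give the knot $x$ weight $2$ if $\mu'_x\neq0$ and weight $1$ otherwise. If $F$ vanishes on $\Z$, then a connected component $[u,v]$ of $\operatorname{supp}F$ whose knots have total weight $m$ satisfies
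\[
0<v-u\leqslant m-L-1 .
\]
\end{lemma}

\begin{proof}
Since $F$ is a piecewise polynomial, its support is a finite union of disjoint, non-degenerate closed intervals. We may therefore replace $F$ by its restriction to $[u,v]$, extended by zero. It has a finite number $z\geqslant v-u-1$ of zeros in $(u,v)$. Between consecutive zeros in $[u,v]$ the derivative takes both signs, so $F'$ has at least $z+1$ sign changes. The same is true of $F'*G$ for a sufficiently narrow Gaussian $G$.

All derivatives of $F'*G$ vanish at $\pm\infty$. By Rolle's theorem, $F^{(L+1)}*G$ has at least $z+1+L$ zeros. But this function is $G$ times a nonzero combination of $m$ functions of the form $e^{\beta t}$ or $te^{\beta t}$, two sharing the same $\beta$ for each knot of weight $2$. Such a combination has at most $m-1$ real zeros. Thus $v-u\leqslant z+1\leqslant m-L-1$.
\end{proof}

The next identity is the core of the paper. For $p\geqslant -n_0$ define $w_p(l)=\sum_jd_j(j+l)^{n_0+p}$. By the binomial theorem, $w_p=0$ for $p<0$, and $w_p$ has degree exactly $p$ for $p\geqslant0$. Hence the polynomials
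\begin{equation}\label{eq:basis}
\theta^ew_{r-e}(l),\qquad 0\leqslant e\leqslant r<S,
\end{equation}
form a basis of the polynomials in $(l,\theta)$ of total degree less than $S$.

\begin{lemma}\label{lem:moment}
Let $\cC$ be a set of indices in \eqref{eq:f}, and write $x_k=l_k\rho+\theta_k$ with $l_k\in\Z$ for $k\in\cC$. Let $\rho=a+\alpha$ with $a,\alpha\in\R$. Define the jump polynomials $\Pi_j$ and the numbers $E_{j,i}$ by
\[
\Pi_j(t)=\sum_{k\in\cC}c_kd_{j-l_k}(t-j\rho-\theta_k)^L,\qquad
\Pi_j(t+ja)=\sum_{i=0}^L(-1)^i\binom LiE_{j,i}\,t^{L-i}.
\]
For $r\geqslant0$ put $X_i^{(r)}=\sum_{j\in\Z}j^{\,n_0+r-i}E_{j,i}$. Then, for $0\leqslant e\leqslant L$,
\begin{equation}\label{eq:moment}
(\U_\alpha\X^{(r)})_e=M_{r,e}:=\sum_{k\in\cC}c_k\,\theta_k^e\,w_{r-e}(l_k).
\end{equation}
In particular, $(\U_\alpha\X^{(r)})_e=0$ for $e>r$.
\end{lemma}

\begin{proof}
We have $E_{j,i}=\sum_kc_kd_{j-l_k}(\theta_k+j\alpha)^i$. Therefore
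\[
(\U_\alpha\X^{(r)})_e=\sum_jj^{\,n_0+r-e}\sum_{i\leqslant e}\binom ei(-j\alpha)^{e-i}E_{j,i}
=\sum_kc_k\theta_k^e\sum_jj^{\,n_0+r-e}d_{j-l_k}=M_{r,e}. \qedhere
\]
\end{proof}

Our lower bounds come from placing all the spikes so close together that no sample falls between their knots.

\begin{lemma}\label{lem:hidden}
For every $\rho>0$ there are points $0<x_1<\dots<x_S<1$, nonzero weights $\xi_k$ of alternating sign and a polynomial $Z\in\Z[t]$ such that
\begin{equation}\label{eq:hidden}
\sum_k\xi_k\Psi(n-x_k)=\sum_{j:\ n-j\rho>x_S}d_j\,Z(n-j\rho),\qquad n\in\Z .
\end{equation}
Here $Z(t)=\sum_k\xi_k(t-x_k)^L$ has degree $L-S+1$ if $S\leqslant L+1$, and is zero otherwise. The points and weights belong to a finite set that depends only on $S,L,J$.
\end{lemma}

\begin{proof}
Some open subinterval of $(0,1)$ of length $1/(J+1)$ contains none of the points $n-j\rho$ with $n\in\Z$ and $0\leqslant j\leqslant J$. Choose in it $S$ multiples $x_k$ of $1/((S+1)(J+1))$. Let $\xi_k=q\prod_{i\neq k}(x_k-x_i)^{-1}$, where $q$ is the least positive integer that makes the coefficients of $Z$ integers. Then $Z/q$ is the divided difference of order $S-1$ of $x\mapsto(t-x)^L$, which gives the degree. Each $n-j\rho$ lies on one side of all the $x_k$, which gives \eqref{eq:hidden}.
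\end{proof}

The positive and the negative weights define two distinct signals $s,s'$, each with $K$ positive spikes.

\subsection{Main Result: Sampling Theorem and Recovery Algorithm}

\begin{theorem}\label{thm:exact}
Let $\psi\in\mathsf V_\gamma^L$ be a known, nonzero, compactly supported kernel, and let $\lambda>0$.
\begin{enumerate}
\item[(a)] Let $2K\leqslant L$. If $\gamma/T$ is transcendental and
\[
T\leqslant\frac{\gamma}{6K},
\]
then distinct $K$-sparse signals have distinct folded samples, whatever their amplitudes and delays.
\item[(b)] Let $2K\leqslant L+1$ and $\rho>2K$. Then distinct $K$-sparse signals with $A<\rho^L\|\psi_0\|_\infty/\|\psi_0^{(L)}\|_\infty$ have distinct folded samples. If $2K=L+1$ and $\psi$ is the B-spline, then for every $T$ there are distinct $K$-sparse signals with $A\leqslant C_L'\rho^L$ and equal folded samples.
\item[(c)] Let $2K\geqslant L+2$. For every $T$ there are distinct $K$-sparse signals, with arbitrarily small positive amplitudes, whose samples agree even before folding.
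\end{enumerate}
\end{theorem}

\begin{proof}
For (a), suppose that $f(\Z)\subset\Z$. We show that all $c_k$ vanish.

\bpara{Removing the Folds.} Let $\partial$ be a derivation with $\partial\rho=1$, and let $\mathbb F$ be its kernel. The number $\rho$ is transcendental over $\mathbb F$. Otherwise, applying $\partial$ to its minimal equation would give an equation of lower degree. Apply $\partial$ to the coefficients of every polynomial piece of $f$. The result is
\[
F(t)=\sum_{k,j}\Big[\partial(c_kd_j)\,(t-x_k-j\rho)_+^L-Lc_kd_j(\partial x_k+j)\,(t-x_k-j\rho)_+^{L-1}\Big].
\]
This function has compact support because $f$ does, and it is continuous because $L\geqslant2$. For $n\in\Z$ we have $F(n)=\partial(f(n))=0$.

\bpara{Finding a Periodic Gap.} The knots of $F$ lie in at most $S$ classes modulo $\rho$. Let $[u,v]$ be a component of $\operatorname{supp}F$, and put $q=\lfloor(v-u)/\rho\rfloor$. The component contains at most $q+1$ points of each class. Lemma~\ref{lem:zeros}, $\rho\geqslant3S$ and $L\geqslant S$ give
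\[
3Sq\leqslant v-u\leqslant2S(q+1)-L-1\leqslant2Sq+S-1 .
\]
Hence $q=0$ and $v-u\leqslant S-1$. The knots in $[u,v]$ have total weight at least $L+2>S$, so they occupy more than $S/2$ classes. It follows that any two components meet modulo $\rho$. The image of $\operatorname{supp}F$ in $\R/\rho\Z$ thus has measure at most $3(S-1)<\rho$. We can therefore choose $x_*$ such that $x_*+\rho\Z$ avoids both $\operatorname{supp}F$ and the points $x_k$. The polynomial $Q_j$ that agrees with $f$ near $x_*+j\rho$ then has its coefficients in $\mathbb F$, for every $j\in\Z$.

\bpara{Extracting the Moments.} Apply Lemma~\ref{lem:moment} to all the indices, with $\theta_k\in(x_*,x_*+\rho)$, $a=0$ and $\alpha=\rho$. Then $\Pi_j=Q_{j+1}-Q_j$, so every $X_i^{(r)}$ lies in $\mathbb F$. If $r<S$, then $r+1\leqslant L$, and \eqref{eq:moment} gives
\begin{equation}\label{eq:relation}
\sum_{i=0}^{r+1}\binom{r+1}{i}(-\rho)^{r+1-i}X_i^{(r)}=0 .
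\end{equation}
Since $\rho$ is transcendental over $\mathbb F$, we get $X_0^{(r)}=\dots=X_{r+1}^{(r)}=0$. Thus $M_{r,e}=0$ for $e\leqslant r<S$. Expanding $(l\rho+\theta)^r$ in the basis \eqref{eq:basis} yields $\sum_kc_kx_k^r=0$ for $r<S$. This Vandermonde system forces $c_k=0$ for all $k$, which proves (a).

\bpara{The Remaining Cases.} In (b), the amplitude bound gives $\|f^{(L)}\|_\infty<1$. As in \cite{BK20,GB}, if $f(\Z)\subset\Z$, then the $L$-th differences of $f(n)$ are integers of modulus less than one. They vanish, and so does the finitely supported sequence $f(n)$. Now apply Lemma~\ref{lem:zeros} to $f$, whose knots have weight $1$. A component $[u,v]$ with $q=\lfloor(v-u)/\rho\rfloor$ would satisfy $0<v-u\leqslant Sq$ and $v-u\geqslant\rho q$. This is impossible for $\rho>S$. Hence $f=0$, and inspecting the leftmost knot gives $s=s'$.

If $S=L+1$ and the $d_j$ are integers, then $Z$ in Lemma~\ref{lem:hidden} is an integer constant, so \eqref{eq:hidden} is an integer for all $n$. The choice $c_k=\xi_k$ gives amplitudes $2\lambda\rho^L|\xi_k|$ and completes (b). If $S\geqslant L+2$, then $Z=0$, and any positive multiple of the weights proves (c).
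\end{proof}

\bpara{Recovery Algorithm.} In case (a), suppose also that $\rho\geqslant(K+1)(L+1)$. We use \eqref{eq:f} with $s'=0$, and Lemma~\ref{lem:moment} with $a=0$. Divide $[0,\rho]$ into $K+1$ equal intervals. Run the following steps in parallel, once for each interval $I$.
\begin{enumerate}
\item For each $j$, interpolate $y[n]/(2\lambda)$ at $L+1$ consecutive integers of $I+j\rho$ by a polynomial $\widetilde Q_j$. Only finitely many of these are nonzero.
\item For $r<S$, compute $\widetilde\X^{(r)}$ as in Lemma~\ref{lem:moment}, with $\widetilde Q_{j+1}-\widetilde Q_j$ in place of $\Pi_j$.
\item For $r<S$, enumerate $\p\in\Z^{r+2}$ until the numbers $X_i^{(r)}=\widetilde X_i^{(r)}+p_i/(L!)^2$ satisfy \eqref{eq:relation}.
\item Compute $\sum_kc_kx_k^r$ for $r<2K$ from \eqref{eq:basis} and \eqref{eq:moment}, and apply Prony's method. Stop if the result is a $K$-sparse signal that reproduces the data.
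\end{enumerate}
For at least one $I$, no $x_k$ lies in the interior of $I+\rho\Z$. For that interval, $f$ is a polynomial $Q_j$ on $I+j\rho$, and $L!(Q_j-\widetilde Q_j)\in\Z[t]$. The true values $X^{(r)}_i$ therefore solve Step~3, and transcendence excludes a second solution. So the procedure stops, and by (a) its output is $s$. It uses no amplitude bound. It does assume exact arithmetic, and we make no claim about its running time.

\bpara{Remarks.}
\begin{enumerate}
\item Part (a) excludes only countably many $T\leqslant\gamma/(6K)$, and some exclusion is necessary. For the B-spline and rational $\rho$, a nonzero multiple of $\Psi$ is integer valued on $\Z$.
\item The signals in (c) satisfy the hypotheses of \cite[Theorem~2]{GB} once $N$ is large and the amplitudes are small. That theorem therefore needs the assumption $2K\leqslant L+1$. Within this range, (a) removes the amplitude condition except at $2K=L+1$, where (b) shows that it cannot be removed.
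\item Sparsity is needed only locally, as in \cite{DVB}. Suppose that each signal has at most $K_0\leqslant L/2$ spikes in every closed interval of length $2K_0J\gamma$. Split the $x_k$ at gaps longer than $J\rho$. This writes $f$ as a sum of functions with disjoint supports, each involving at most $2K_0$ points. Hence (a) holds with $T\leqslant\gamma/(6K_0)$, for any total number of spikes.
\end{enumerate}

\subsection{Beyond the Threshold}
When $2K>L$, we can still remove the amplitude bound for typical signals. No arithmetic condition on $T$ is needed. The proof adapts the tangent space argument, going back to Terracini, that is used for uniqueness of sums of powers.

\begin{theorem}\label{thm:generic}
Let $L\geqslant2$, let $K$ be arbitrary, and put $\Lambda=2K(L+1)$. Let $T\leqslant\gamma/\Lambda$. Consider the signals with $K$ spikes, at most $L/2$ of which lie in any interval of length $\Lambda T$. Lebesgue almost every such signal is the only $K$-sparse signal with its folded samples.
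\end{theorem}

\begin{proof}
Let $(c_k,x_k)$ and $(c_k',x_k')$ be the normalized parameters of $s$ and of a $K$-sparse signal $s'$ with the same folded samples. For almost every $s$, the $2K$ numbers $c_k,x_k$ are algebraically independent over $\Q(\rho,d_0,\dots,d_J)$. We assume this.

The points congruent to some $x_k$ or $x_k'$ modulo $\rho$ divide $\R$ into open intervals. At least one interval in each period has length $L+1$ or more. Delete all intervals of such length, and call the remaining components \emph{cells}. The cells form a $\rho$-periodic family and are shorter than $\Lambda$.

Suppose that $F=\sum_x[\mu_x\Psi(\cdot-x)+\mu_x'\Psi'(\cdot-x)]$ vanishes on $\Z$, where $x$ runs over the points $x_k,x_k'$. We claim that, for every cell $I$,
\begin{equation}\label{eq:cell}
R_I(t):=\sum_{x\in I}\big[\mu_x(t-x)^L+L\mu_x'(t-x)^{L-1}\big]=0 .
\end{equation}
Indeed, $F$ vanishes on each deleted interval, since its closure contains $L+1$ integers. The jump of $F$ across $I$ is then $\sum_jd_jR_{I-j\rho}(t-j\rho)=0$. As $d_0\neq0$, induction from the left gives \eqref{eq:cell}.

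Let $I$ contain $m_I\leqslant L/2$ of the $x_k$ and $m_I'$ of the $x'_k$. Let $V_I$ be the span of $(t-x_k)^L$ and $(t-x_k)^{L-1}$ over $x_k\in I$, and define $V_I'$ likewise. Apply $\partial/\partial c_k$ and $\partial/\partial x_k$ to $f(n)\in\Z$ and use \eqref{eq:cell}. This gives $V_I\subset V_I'$.

Since $2m_I+1\leqslant L+1$, Hermite interpolation shows that $\dim V_I=2m_I$, and that $(t-x)^L\in V_I$ only if $x$ is one of the $x_k\in I$. So $m_I'\geqslant m_I$ for all $I$. Summing over the cells gives equality, whence $V_I'=V_I$. The two signals therefore have the same delays, and $f=\sum_k(c_k-c_k')\Psi(\cdot-x_k)$. Apply $\partial/\partial x_k$ once more. The coefficient of $\Psi'(\cdot-x_k)$ is $c_k'-c_k$, and it vanishes by \eqref{eq:cell}.
\end{proof}

\section{Robust Recovery from Coarsely Quantized Samples}

We call a signal \emph{$\sigma$-consistent} with data $\widetilde y$ if
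\[
|\MO(\widetilde y[n]-g(nT))|\leqslant\sigma\lambda\qquad\text{for all }n .
\]
A uniform two-bit quantizer has $\sigma=1/4$. Two signals are $\sigma$-consistent with common data if and only if $\dist(f(n),\Z)\leqslant\sigma$ for all $n$. For $\sigma=1/2$ this holds for every pair, so $\sigma<1/2$ is necessary for any guarantee. We allow this whole range. For comparison, differences of order $L$ can amplify the noise by $2^L$.

\subsection{Tools from Diophantine Approximation}
We use three known results.

\bpara{Weyl's Theorem} \cite[Prop.~4.3]{GT}. Given $L$ and $\sigma<1/2$, there is an integer $C$ with the following property. If $Q(n)=\sum_{i\leqslant L}\beta_i\binom ni$ satisfies $\dist(Q(n),\Z)\leqslant\sigma$ for $n=1,\dots,M$, then some integer $1\leqslant q\leqslant C$ satisfies $\dist(q\beta_i,\Z)\leqslant CM^{-i}$ for all $i$. The cited result applies because the sequence avoids a fixed arc of $\R/\Z$, and so is not equidistributed.

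\bpara{The Subspace Theorem} \cite[Ch.~VI]{Schmidt}. Let $\ell_1,\dots,\ell_k$ be independent linear forms in $k\geqslant2$ variables with real algebraic coefficients, and let $\omega>0$. The nonzero $\mathbf x\in\Z^k$ with $\prod_i|\ell_i(\mathbf x)|\leqslant\|\mathbf x\|^{-\omega}$ lie in finitely many proper subspaces of $\Q^k$.

\bpara{Quantitative Non-Divergence} \cite[Prop.~3.2 and Thm.~5.2]{KM}. Let $\mathbf H(\alpha)\in\mathrm{GL}_L(\R)$, $\alpha\in\R$, have entries that are polynomials of degree less than $L$. Suppose that
\[
\sup_{0\leqslant\alpha\leqslant1}\|\mathbf H(\alpha)\mathbf v_1\wedge\dots\wedge\mathbf H(\alpha)\mathbf v_k\|_\infty\geqslant1
\]
for all $k$ and all independent $\mathbf v_1,\dots,\mathbf v_k\in\Z^L$. Then the set of $\alpha\in[0,1]$ for which $\|\mathbf H(\alpha)\p\|_\infty<z$ for some nonzero $\p\in\Z^L$ has measure at most $Cz^{\vartheta}$. The constants $C,\vartheta>0$ depend only on $L$.

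\smallskip
The \emph{tails} of a vector $\boldsymbol\nu\in\R^L$ are the sums $\nu_{L-k}+\dots+\nu_{L-1}$, $1\leqslant k\leqslant L$. We call $\alpha\in(0,1)$ \emph{admissible} if, whenever all the tails of $\boldsymbol\nu$ are negative, the system
\begin{equation}\label{eq:system}
|(\U_\alpha\p)_e|\leqslant\rho^{\nu_e},\qquad 0\leqslant e<L,
\end{equation}
has no nonzero solution $\p\in\Z^L$ for all sufficiently large real $\rho$. Constant factors on the right make no difference, because $\boldsymbol\nu$ can be increased slightly. Systems of this type bound all the derivatives of a polynomial at $\alpha$, and they have been studied by non-divergence in \cite{BBG}. The next lemma uses standard methods, and we prove it in the form that we need.

\begin{lemma}\label{lem:admissible}
Almost every $\alpha\in(0,1)$ is admissible. So is every algebraic $\alpha\in(0,1)$ of degree greater than $L^2/4$, for example $2^{-1/L^2}$.
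\end{lemma}

\begin{proof}
For independent $\mathbf v_1,\dots,\mathbf v_k\in\Z^L$, let $W(\alpha)$ be the determinant of the last $k$ rows of $\U_\alpha[\mathbf v_1,\dots,\mathbf v_k]$. We have $\frac{d}{d\alpha}(\U_\alpha\mathbf v)_e=-e(\U_\alpha\mathbf v)_{e-1}$. Hence $W$ is a nonzero multiple of the Wronskian of the independent polynomials $(\U_\alpha\mathbf v_i)_{L-1}$. It is therefore a nonzero integer polynomial of degree at most $k(L-k)\leqslant L^2/4$. Fix $\boldsymbol\nu$, and choose $\omega>0$ so that all its tails are less than $-2L\omega$.

For the first claim it suffices to treat rational $\boldsymbol\nu$. Put $\mathbf H_\rho(\alpha)=\operatorname{diag}(\rho^{-\nu_e-\omega})\U_\alpha$. One coordinate of the wedge product has modulus at least $\rho^{L\omega}|W(\alpha)|$, and $\sup_{[0,1]}|W|$ is bounded below in terms of $L$. So non-divergence applies for large $\rho$. A solution of \eqref{eq:system} with $2^m\leqslant\rho\leqslant2^{m+1}$ has $\|\mathbf H_{2^m}(\alpha)\p\|_\infty=O(2^{-m\omega})$. This occurs on a set of measure $O(2^{-m\omega\vartheta})$, and the Borel--Cantelli lemma gives the claim.

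For the second claim, suppose that nonzero solutions exist for arbitrarily large $\rho$. Let $V$ be a rational subspace of least dimension $k$ that contains such solutions for arbitrarily large $\rho$. Write $\p=\sum_ix_i\mathbf v_i$ in a basis of $V\cap\Z^L$. Since $W(\alpha)\neq0$, the last $k$ forms in \eqref{eq:system} are independent forms in $\mathbf x$. At a solution their product is at most $\rho^{-\omega}$ in modulus, while $\|\mathbf x\|\leqslant\rho^{O(1)}$. For $k=1$ this is impossible when $\rho$ is large. For $k\geqslant2$ the subspace theorem contradicts the minimality of $V$.
\end{proof}

We also need an interpolation bound. Let $u_1,\dots,u_m$, $m\leqslant S$, be distinct points in a fixed bounded interval $I$. Expanding $\varphi$ in Newton's form at these points gives
\begin{equation}\label{eq:newton}
\Big|\sum_kz_k\varphi(u_k)\Big|\leqslant C_{I,S}\,\max_{e<m}\Big|\sum_kz_ku_k^e\Big|\;\max_{i<m}\,\sup_I|\varphi^{(i)}| .
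\end{equation}

\subsection{Main Result: Dynamic Range under Bounded Noise}
Let $2K<L$, and put $Y=\binom{L-2K+1}{2}\geqslant1$. We consider two signal classes.
\begin{itemize}
\item \emph{Unrestricted delays.} Put $P=S$ and $B=S(S-1)/2$.
\item \emph{Gated delays.} All delays lie in a known interval of length $\eta\gamma$, where $0<\eta<1$. Put $P=1$ and $B=S-1$.
\end{itemize}
Neither class requires any separation. Define
\begin{equation}\label{eq:D}
D=L+\kappa,\qquad \kappa=\frac{Y}{P\sum_{i=0}^{S-1}(B/Y)^i}.
\end{equation}
Then $\kappa>\max\{0,(Y-B)/P\}$. Thus $D>L$ in both classes, and
\begin{equation}\label{eq:Dbounds}
D>\frac{L(L+1)}{4K}\quad\text{(unrestricted)},\qquad
D>L+Y-(2K-1)=\binom{L-2K+2}{2}\quad\text{(gated)}.
\end{equation}

\begin{theorem}\label{thm:robust}
Let $\psi\in\mathsf V_\gamma^L$ be nonzero and compactly supported, and let $2K<L$. Fix one of the two classes, an admissible $\alpha$, a noise level $\sigma<1/2$ and $\varepsilon>0$. The following holds for every sufficiently large $\rho=\gamma/T$ with fractional part $\alpha$. If two $K$-sparse signals $s,s'$ in the class have
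\[
A\leqslant\rho^{D-\varepsilon}
\]
and are $\sigma$-consistent with the same data, then
\begin{equation}\label{eq:unfold}
|g(nT)-g'(nT)|\leqslant2\sigma\lambda\qquad\text{for all }n .
\end{equation}
Moreover, with $C$ depending only on $\psi_0$ and $K$, every $\varphi\in C^{2K-1}(\R)$ satisfies
\begin{equation}\label{eq:stable}
\Big|\int\varphi(t/\gamma)\,d(s-s')(t)\Big|\leqslant C\sigma\lambda\,\max_{i<2K}\|\varphi^{(i)}\|_\infty .
\end{equation}
\end{theorem}

In particular, any consistent reconstruction in the class finds all the folds exactly, and its error bound does not depend on the amplitude.

\begin{proof}
Implied constants do not depend on $\rho$ or on the signals. We may assume $\varepsilon<\kappa$, and we put $\kappa_0=\kappa-\varepsilon$. The hypotheses give
\[
\dist(f(n),\Z)\leqslant\sigma,\qquad \sum_k|c_k|=O(\rho^{\kappa_0}).
\]
Splitting the $x_k$ at gaps longer than $J\rho$ writes $f$ as a sum of at most $S$ functions with disjoint supports. Each inherits these two properties. We may thus assume that the $x_k$ lie in an interval of length $SJ\rho$.

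\bpara{Step 1: Choosing a Scale.} Define $b_0=0$ and
\[
Yb_{m+1}=P(\kappa-\varepsilon/2)+Bb_m .
\]
This sequence is increasing, and $b_S=1-\varepsilon/(2\kappa)<1$ by \eqref{eq:D}. The $x_k$ cut $\R/\rho\Z$ into at most $S$ arcs. The longest has length at least $\rho/S>\rho^{b_S}$. By the pigeonhole principle, there is $m<S$ such that no arc has length strictly between
\[
h=\rho^{b_m}\qquad\text{and}\qquad H=\rho^{b_{m+1}} .
\]
The arcs of length at least $H$ separate the indices into clusters, each of diameter at most $Sh$ modulo $\rho$.

Fix a cluster $\cC$. Translate by an integer so that one of its points lies in $[0,1)$. For $k\in\cC$ we then have $x_k=l_k\rho+\theta_k$ with $l_k=O(1)$ and $\theta_k=O(h)$. We use Lemma~\ref{lem:moment} with the integer $a=\rho-\alpha$. The trivial bound for its moments is
\begin{equation}\label{eq:trivial}
M_{r,e}=O(\rho^{\kappa_0}h^e).
\end{equation}

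\bpara{Step 2: Passing to Integers.} Only indices $j=O(1)$ have $\Pi_j\neq0$. The group of knots $\{j\rho+\theta_k\}_{k\in\cC}$ has a knot-free interval of length $H$ on each side. On these intervals $f$ equals polynomials $Q_j^-$ and $Q_j^+$, and $Q_j^+-Q_j^-=\Pi_j$. Both intervals lie within $O(H)$ of the integer $ja$.

Apply Weyl's theorem on each interval, and expand the binomials in powers of $t-ja$. With $C$ the constant of that theorem, $C!\,L!\,Q_j^\pm(t+ja)$ is an integer polynomial plus a polynomial whose coefficient of $t^i$ is $O(H^{-i})$. Put $q=C!\,(L!)^2$. It follows that $\dist(qE_{j,i},\Z)=O(H^{i-L})$. So for each $r<S$ there is $\p\in\Z^L$ with
\begin{equation}\label{eq:p}
p_i=qX_i^{(r)}+O(H^{i-L}),\qquad\text{and hence}\qquad
(\U_\alpha\p)_e=qM_{r,e}+O(H^{e-L}),
\end{equation}
for $0\leqslant i,e<L$. The second estimate uses \eqref{eq:moment} and the fact that $\U_\alpha$ is lower triangular with bounded entries.

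\bpara{Step 3: The Integers Vanish.} We prove by induction on $r$ that
\begin{equation}\label{eq:small}
M_{r,e}=O(H^{e-L}),\qquad 0\leqslant e\leqslant r<S .
\end{equation}
Let $\cB=\{0,\dots,S-1\}$ for unrestricted delays, and $\cB=\{r\}$ for gated delays. In both cases $\cB$ has $P$ elements, whose sum is at most $B$.

The bound $M_{r,e}=O(H^{e-L})$ already holds for $e\notin\cB$. For $e>r$ this is because $M_{r,e}=0$. For gated delays all the $l_k$ vanish, since $|x_k|\leqslant\eta\rho+1$ and $\theta_k=o(\rho)$. So for $e<r$ we have $M_{r,e}=M_{e,e}\,w_{r-e}(0)/w_0$, and the induction hypothesis applies.

By \eqref{eq:trivial} and \eqref{eq:p}, we now have $(\U_\alpha\p)_e=O(\rho^{\nu_e})$, where
\[
\nu_e=\kappa_0+eb_m\quad(e\in\cB),\qquad \nu_e=(e-L)b_{m+1}\quad(e\notin\cB).
\]
A tail that avoids $\cB$ is negative. A tail that meets $\cB$ includes the indices $S,\dots,L-1$, which contribute $-Yb_{m+1}$. Such a tail is at most
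\[
P\kappa_0+Bb_m-Yb_{m+1}=-P\varepsilon/2<0 .
\]
Only finitely many vectors $\boldsymbol\nu$ arise. Admissibility therefore gives $\p=0$ for all large $\rho$, uniformly in the signals. Now \eqref{eq:p} yields \eqref{eq:small}.

\bpara{Step 4: Unfolding by Prediction.} Fix $l$ such that $\cC_l=\{k\in\cC:l_k=l\}$ has $S'\geqslant1$ elements. The $l_k$ take at most $S-S'$ other values. So there is a polynomial of degree at most $S-S'$, with bounded coefficients, that equals $1$ at $l$ and $0$ at those values. Expanding it in $w_0,\dots,w_{S-S'}$ and using \eqref{eq:small}, we obtain
\[
\sum_{k\in\cC_l}H^Lc_k(\theta_k/H)^e=O(1),\qquad e<S'.
\]
Let $\Phi(t)=\sum_{k\in\cC_l}c_k(t-x_k)_+^L$. For $t-l\rho=O(H)$, apply \eqref{eq:newton} at the points $\theta_k/H$ to
\[
\varphi(u)=\Big(\frac{t+1-l\rho}{H}-u\Big)_+^L-\Big(\frac{t-l\rho}{H}-u\Big)_+^L .
\]
Its derivatives of order less than $S$ are $O(1/H)$ on bounded sets. Hence
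\begin{equation}\label{eq:slow}
\Phi(t+1)-\Phi(t)=O(1/H)\qquad\text{for }t-l\rho=O(H).
\end{equation}

As $\cC$, $l$ and $j$ vary, $f$ is a sum of $O(1)$ functions $d_j\Phi(\cdot-j\rho)$. Let $N_0\leqslant H$ be a multiple of $L$, and consider a window $[n-N_0,n+1]$. A summand with no knot in the window is a polynomial there. Any other summand varies by $O(N_0/H)$ over the integers of the window, by \eqref{eq:slow}. So at these integers $f=R+O(N_0/H)$ for a polynomial $R$ of degree at most $L$.

We can now unfold one sample at a time, following the idea of \cite{RO}. Suppose that $|f|\leqslant\sigma$ at $n-N_0,\dots,n$. For fixed $N_0$ and large $\rho$, this gives $|R|\leqslant1$ at these points. Interpolation at $L+1$ equally spaced ones gives $R(n+1)-R(n)=O(1/N_0)$. Therefore
\[
|f(n+1)-f(n)|=O(1/N_0)+O(N_0/H)<1-2\sigma,
\]
provided that we first fix $N_0$ large and then take $\rho$ large. Thus $|f(n+1)|<1-\sigma$, and $\dist(f(n+1),\Z)\leqslant\sigma$ forces $|f(n+1)|\leqslant\sigma$. Starting to the left of the support, we get $|f(n)|\leqslant\sigma$ for all $n$. This is \eqref{eq:unfold}.

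\bpara{Step 5: Stability of the Spikes.} In this step the constants depend only on $\psi_0$ and $K$. Translate by an integer so that $x_k=O(\rho)$. Treat all the indices as one cluster, cut off by the longest arc, so that $l_k=O(1)$ and $\theta_k=O(\rho)$. On each translate of that arc, $f$ is a polynomial. It is bounded by $\sigma$ at $L+1$ integers whose mutual distances are of order $\rho$. By interpolation, the coefficient of $t^i$ in $\Pi_j(t+j\rho)$ is $O(\sigma\rho^{-i})$.

Lemma~\ref{lem:moment}, now with $a=\rho$ and $\alpha=0$, gives $M_{r,e}=O(\sigma\rho^{e-L})$. Expanding $(l+\theta/\rho)^r$ in the basis \eqref{eq:basis}, we get $\sum_k\rho^Lc_k(x_k/\rho)^r=O(\sigma)$ for $r<S$. The masses of $s-s'$ are $2\lambda\rho^Lc_k$, so \eqref{eq:stable} follows from \eqref{eq:newton}.
\end{proof}

\subsection{How Far Can the Dynamic Range Be Extended?}
Call a pair of $K$-sparse signals \emph{ambiguous} if both are $\sigma$-consistent with the same data but \eqref{eq:unfold} fails. Let $\mathcal R(\rho)$ be the infimum of $\|g-g'\|_\infty/\lambda$ over the ambiguous pairs with gated delays. This is the unambiguous range of the converter, and we can determine its exponent exactly.

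\begin{theorem}\label{thm:converse}
Let $\psi$ be the B-spline, let $2K\leqslant L$ and $0<\sigma<1/2$, and put $Y=\binom{L-2K+1}2$.
\begin{enumerate}
\item[(a)] For every large $\rho$ there is an ambiguous pair with gated delays and $A=O(\rho^{L+Y})$.
\item[(b)] If $2K<L$ and $\rho\to\infty$ with a fixed admissible fractional part, then
\[
\mathcal R(\rho)=\rho^{\binom{L-2K+2}{2}+o(1)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Put $m=L-S+1\geqslant1$, $a=\lfloor\rho\rfloor$ and $\alpha=\rho-a$. Then $Y=m(m-1)/2$ and $Y+m=\binom{L-2K+2}{2}$. Fix a small $\omega>0$. By Dirichlet's box principle, there is an integer $c\geqslant1$ with $c=O(\rho^Y)$ and
\[
\dist(c\alpha^i,\Z)\leqslant\omega\rho^{i-m},\qquad 1\leqslant i\leqslant m .
\]
Take $f=c\sum_k\xi_k\Psi(\cdot-x_k)$ from Lemma~\ref{lem:hidden}. For $n$ in its support,
\[
cZ(n-j\rho)=\sum_{i=0}^m(-j)^i\,\frac{Z^{(i)}(n-ja)}{i!}\;c\alpha^i ,
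\]
where the factor multiplying $c\alpha^i$ is an integer of size $O(\rho^{m-i})$. By \eqref{eq:hidden}, $\dist(f(n),\Z)\leqslant\sigma$ for all $n$ if $\omega$ is small enough. On the other hand, $f(a)=cZ(a)$ is a nonzero integer for large $\rho$. So the pair is ambiguous, and a translation by an integer moves it into the gate. Its amplitudes are $2\lambda\rho^Lc|\xi_k|$, which proves (a). Also $\|f\|_\infty=O(c\rho^m)$, which proves the upper bound in (b).

For the lower bound, let $0<\varepsilon<1$, and take a gated pair with $\dist(f(n),\Z)\leqslant\sigma$ and $\|f\|_\infty\leqslant\rho^{Y+m-\varepsilon}$. Write this last bound as $\rho^{L+\kappa_0}$, where $\kappa_0=Y-S+1-\varepsilon$. In place of Step~1 above, take a single cluster with $l_k=0$, $h=\rho$ and $H=(1-\eta)\rho$. Step~2 is unchanged. The polynomials $Q_j^\pm$ are bounded by $\|f\|_\infty$ on intervals of length $H$. Hence $E_{j,i}=O(\rho^{\kappa_0+i})$, and \eqref{eq:trivial} follows from \eqref{eq:moment}. In Step~3 we now have $\nu_r=\kappa_0+r\geqslant r-L$, and $\nu_e=e-L$ for $e\neq r$. A tail containing $r$ is at most $\kappa_0+S-1-Y=-\varepsilon$, so \eqref{eq:small} holds. Step~4 needs only \eqref{eq:small}, $\theta_k=O(H)$ and $H\to\infty$. It shows that the pair is not ambiguous when $\rho$ is large.
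\end{proof}

\begin{table}[!ht]
\centering
\caption{Exponent of $\gamma/T$ in the dynamic range (rounded down).}
\label{tab:exp}
\begin{tabular}{@{}cccccc@{}}
\toprule
$L$ & $K$ & \cite{GB}, no noise & Theorem~\ref{thm:robust}, unrestricted & Theorem~\ref{thm:robust}, gated & Limit under noise (B-spline)\\
\midrule
3 & 1 & 3 & 3.25 & 3.50 & 4\\
5 & 1 & 5 & 7.57 & 10.14 & 11\\
7 & 2 & 7 & 7.37 & 10.20 & 13\\
11 & 2 & 11 & 16.51 & 36.00 & 39\\
\bottomrule
\end{tabular}
\end{table}

\bpara{Remarks.}
\begin{enumerate}
\item Since $Y=0$ for $2K=L$, the exponent $L$ can be improved under noise, for all kernels, if and only if $2K<L$. Without noise the corresponding condition is $2K\leqslant L$.
\item By \eqref{eq:Dbounds} and Theorem~\ref{thm:converse}(a), the gated exponent is within $2K-1$ of the optimum for the B-spline. Table~\ref{tab:exp} lists some values. In each of its rows, the noiseless dynamic range is unbounded by Theorem~\ref{thm:exact}(a).
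\end{enumerate}

\section{Conclusion}

For spline kernels, the need to sample faster as the amplitude grows disappears precisely when $2K\leqslant L$. In that range, any transcendental oversampling ratio of at least $6K$ suffices. Under bounded noise and for $2K<L$, the same moment identity gives a dynamic range exponent that exceeds $L$ and, for fixed $K$, has the optimal order $L^2$.

Some questions remain. For unrestricted delays and fixed $K$, our lower and upper exponents differ by a factor of about $2K$ when $L$ is large. Theorem~\ref{thm:robust} is asymptotic: it gives neither an explicit threshold for $\rho$ nor a fast decoder. Our results also assume that the kernel and the ratio $\gamma/T$ are known exactly, and we report no experiments. The effect of calibration error and clock jitter would have to be understood before these gains could be expected in hardware.

\begin{thebibliography}{99}

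\bibitem{BKR} A.~Bhandari, F.~Krahmer, and R.~Raskar, ``On unlimited sampling and reconstruction,'' \emph{IEEE Trans. Signal Process.}, vol.~69, pp.~3827--3839, 2021.

\bibitem{GB} R.~Guo and A.~Bhandari, ``Unlocking off-the-grid sparse recovery with unlimited sensing: Simultaneous super-resolution in time and amplitude,'' \emph{IEEE J. Sel. Topics Signal Process.}; arXiv:2510.16948, 2025.

\bibitem{BK20} A.~Bhandari and F.~Krahmer, ``HDR imaging from quantization noise,'' in \emph{Proc. IEEE ICIP}, 2020, pp.~101--105.

\bibitem{BKR18} A.~Bhandari, F.~Krahmer, and R.~Raskar, ``Unlimited sampling of sparse signals,'' in \emph{Proc. IEEE ICASSP}, 2018.

\bibitem{B22} A.~Bhandari, ``Back in the US-SR: Unlimited sampling and sparse super-resolution with its hardware validation,'' \emph{IEEE Signal Process. Lett.}, vol.~29, pp.~1047--1051, 2022.

\bibitem{ME} S.~Mulleti and Y.~C. Eldar, ``Modulo sampling of FRI signals,'' \emph{IEEE Access}, vol.~12, pp.~60369--60384, 2024.

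\bibitem{BK19} A.~Bhandari and F.~Krahmer, ``On identifiability in unlimited sampling,'' in \emph{Proc. SampTA}, 2019.

\bibitem{RO} E.~Romanov and O.~Ordentlich, ``Above the Nyquist rate, modulo folding does not hurt,'' \emph{IEEE Signal Process. Lett.}, vol.~26, no.~8, pp.~1167--1171, 2019.

\bibitem{ZZQ} Q.~Zhang, J.~Zhu, F.~Qu, Z.~Zhu, and D.~W. Soh, ``On the identifiability from modulo measurements under DFT sensing matrix,'' arXiv:2401.00194, 2024.

\bibitem{PSM} D.~Prasanna, C.~Sriram, and C.~R. Murthy, ``On the identifiability of sparse vectors from modulo compressed sensing measurements,'' \emph{IEEE Signal Process. Lett.}, vol.~28, pp.~131--134, 2021.

\bibitem{GB23} R.~Guo and A.~Bhandari, ``Unlimited sampling of FRI signals independent of sampling rate,'' in \emph{Proc. IEEE ICASSP}, 2023.

\bibitem{KE} Y.~Kvich and Y.~C. Eldar, ``Modulo sampling in shift-invariant spaces: Recovery and stability enhancement,'' arXiv:2406.10929, 2024.

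\bibitem{AFRT} P.~Abdalla, D.~Freeman, J.~P.~G. Ramos, and M.~A. Taylor, ``On sharp stable recovery from clipped and folded measurements,'' arXiv:2506.20054, 2025.

\bibitem{RS} J.~L. Romero and I.~Shafkulovska, ``Stability in unlimited sampling,'' arXiv:2603.24425, 2026.

\bibitem{DVB} P.~L. Dragotti, M.~Vetterli, and T.~Blu, ``Sampling moments and reconstructing signals of finite rate of innovation: Shannon meets Strang--Fix,'' \emph{IEEE Trans. Signal Process.}, vol.~55, no.~5, pp.~1741--1757, 2007.

\bibitem{Lang} S.~Lang, \emph{Algebra}, rev. 3rd ed. Springer, 2002.

\bibitem{Schu} L.~L. Schumaker, \emph{Spline Functions: Basic Theory}, 3rd ed. Cambridge Univ. Press, 2007.

\bibitem{GT} B.~Green and T.~Tao, ``The quantitative behaviour of polynomial orbits on nilmanifolds,'' \emph{Ann. of Math.}, vol.~175, pp.~465--540, 2012.

\bibitem{Schmidt} W.~M. Schmidt, \emph{Diophantine Approximation}, Lecture Notes in Math., vol.~785. Springer, 1980.

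\bibitem{KM} D.~Y. Kleinbock and G.~A. Margulis, ``Flows on homogeneous spaces and Diophantine approximation on manifolds,'' \emph{Ann. of Math.}, vol.~148, pp.~339--360, 1998.

\bibitem{BBG} V.~Beresnevich, V.~Bernik, and F.~G\"otze, ``The distribution of close conjugate algebraic numbers,'' \emph{Compos. Math.}, vol.~146, pp.~1165--1179, 2010.

\end{thebibliography}
\end{document}
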